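# Probability Flow ODEs of Log-Concave Data Are Universal Convex Gradient Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein analyses of the probability flow ODE propagate errors using two curvature bounds, as though the potential could change arbitrarily from one instant to the next. Yet all these potentials come from a single data distribution. We ask whether this constraint restricts the flow. We construct one smooth, strongly log-concave distribution on $\mathbb R^{n+1}$ whose probability flow reproduces, on rescaled slices, every time-dependent gradient flow on $\mathbb R^n$ that obeys the two bounds. The same holds for the exponential integrator. This determines exactly how far the sampler can stretch and turn the difference of two seeds. In every dimension $d\ge3$, the seed-to-sample map is monotone for all data of condition number $\kappa$ if and only if $\kappa\le e^{2\pi}$, and it defines a straight coupling for all such data if and only if $\kappa\le e^{4\pi}$. Averaging over the seed does impose a restriction: the stretch-weighted mean cosine of the turning angle is at least $1/2$, for all $d$ and $\kappa$.

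## 1 Introduction

Score-based generative models (Song et al., 2021) add noise to a data distribution $p_0$ on $\mathbb R^d$ through the SDE

$$\mathrm d\mathbf x_t=-f(t)\mathbf x_t\,\mathrm dt+g(t)\,\mathrm d\mathbf B_t,\qquad \mathbf x_0\sim p_0,$$

where $f\ge0$ and $g>0$ are continuous. Let $p_t$ be the density of $\mathbf x_t$. A deterministic sampler draws a Gaussian seed at time $T$ and solves the *probability flow ODE*

$$\frac{\mathrm d\mathbf y_t}{\mathrm dt}=-f(t)\mathbf y_t-\frac12g(t)^2\nabla\log p_t(\mathbf y_t)\tag{1}$$

from $t=T$ down to $t=0$.

Gao and Zhu (2024) proved 2-Wasserstein guarantees for (1) and its exponential integrator, for general $f,g$ and smooth, strongly log-concave $p_0$. They identify the non-autonomy of (1) as a main difficulty. They handle it by following two synchronously coupled trajectories and controlling their difference with time-dependent lower and upper bounds on $-\nabla^2\log p_t$.

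This step would remain valid if an adversary chose a new potential at every instant, subject only to the two bounds. The true potentials seem much less free. They solve a heat equation, so any one of them determines all the others. One may therefore ask:

> *Does the probability flow ODE obey any restriction that a general time-dependent gradient flow with the same curvature bounds does not?*

**Our Contributions.**

- We show that, up to rescaling and one extra dimension, there is no restriction that holds for every seed. A single data distribution reproduces all such gradient flows, for every noise schedule, in continuous and in discrete time (Theorem 1).
- We determine the exact joint range of the stretching and turning of the difference of two trajectories. It is a half-disc, truncated at angle $\pi$, and the contraction rate of Gao and Zhu is one of its endpoints (Theorem 2).
- We obtain the sharp thresholds $e^{2\pi}$ for monotonicity and $e^{4\pi}$ for straightness, and the exact turning angle of the exponential integrator. With no bound on the condition number, every orientation-preserving diffeomorphism can be approximated (Corollaries 1–4).
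- We show that a restriction does appear on average over the seed. It is independent of the dimension and of the condition number (Theorem 3).

### 1.1 Related Work

The infinite-horizon flow of (1) is the transport map of Kim and Milman (2012). Integrating a uniform Hessian bound along its trajectories is the usual route to Lipschitz estimates (Mikulincer and Shenfeld, 2023), sampling guarantees (Kremling et al., 2025; Stéphanovitch, 2026) and stability in the data (Chewi et al., 2026). Theorem 1 concerns what such arguments discard. Tanana (2021) and Lavenant and Santambrogio (2022) showed that heat-flow maps need not be optimal transport maps. Corollary 1 identifies when even monotonicity can be lost.

The closest work is by Pham et al. (2026), on straightness of rectified flow in the sense of Liu et al. (2023). For smooth, strongly log-concave data, their Theorem 3.2 gives a dimension-free sufficient condition on $\kappa$, derived from the quantity $\frac14\log\kappa$. They also raise the issue of its sharpness. Our upper bounds on turning rest on the same quantity, and we claim no novelty for that idea. Our contribution there is the matching construction. To our knowledge, neither Theorem 1 nor the optimality of the two thresholds was known.

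Several ingredients come from elsewhere.

- Pairing the Brascamp–Lieb and Cramér–Rao inequalities follows Chewi and Pooladian (2023).
- The passage from Gaussian smoothing to Moreau envelopes is the classical Hopf–Cole limit; see Osher et al. (2023).
- Placing a dense family of patterns at distant locations goes back to Birkhoff (1929).
- Generating diffeomorphisms from a restricted family of flows is standard in control theory (Agrachev and Caponigro, 2009).

Theorem 1 is in the spirit of convex interpolation in optimization (Taylor et al., 2017) and of the universality of potential wells (Tao, 2017). Averaged Jacobian bounds for related stochastic flows appear in Mikulincer and Shenfeld (2024) and Klartag and Lehec (2025).

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|A\|_*$ for the sum of the singular values of $A$. The vector $Z$ is standard Gaussian. The map $\Pi:\mathbb R\times\mathbb R^n\to\mathbb R^n$ drops the first coordinate. The space $C^2(\mathbb R^n)$ carries the topology of locally uniform convergence of derivatives up to order two.

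## 2 Preliminaries

We first remove $f$ and $g$ by a change of variables. Put

$$\alpha(t)=e^{-\int_0^tf},\qquad \tau(t)=\int_0^t\frac{g^2}{\alpha^2},\qquad V_\tau=-\log\big(p_0*\mathcal N(0,\tau I)\big),\qquad V=V_0,$$

and let $\bar\tau=\tau(T)$. With $\mathbf y_t=\alpha(t)x_{\tau(t)}$, equation (1) becomes

$$\frac{\mathrm dx_\tau}{\mathrm d\tau}=\frac12\nabla V_\tau(x_\tau).\tag{2}$$

Let $\Phi$ be its flow map from $\tau=\bar\tau$ down to $\tau=0$. In these coordinates the prior used by Gao and Zhu is $\mathcal N(0,\bar\tau I)$.

Next, let $T=K\eta$, $t_k=T-k\eta$ and $\tau_k=\tau(t_k)$. The exponential integrator freezes the exact score at $t_{k-1}$ and integrates the rest of (1) exactly. In our coordinates it reads

$$\hat x_k=\hat x_{k-1}-h_k\nabla V_{\tau_{k-1}}(\hat x_{k-1}),\qquad h_k=\frac12\int_{t_k}^{t_{k-1}}\frac{\alpha(t)}{\alpha(t_{k-1})}\,\tau'(t)\,\mathrm dt.\tag{3}$$

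Let $\hat\Phi$ be the map $\hat x_0\mapsto\hat x_K$.

Finally, the *seed-to-sample map* is

$$S(z)=\lim_{\bar\tau\to\infty}\Phi(\sqrt{\bar\tau}\,z).$$

Under Assumption 1 below, $S$ is a $C^1$ diffeomorphism and $S(Z)\sim p_0$ (Lemma 2). It is also the map produced by one round of rectified flow from an independent Gaussian source.

## 3 Main Results

### 3.1 Assumptions

Fix $0<m<L$ and let $\kappa=L/m$.

**Assumption 1.** The potential $V$ is $C^2$ and $mI\preceq\nabla^2V\preceq LI$.

The second assumption is needed only for the integrator. It is part of the stepsize condition of Gao and Zhu.

**Assumption 2.** The stepsize satisfies $\eta\max_{[0,T]}f\le\log2$.

It gives $\alpha(t)/\alpha(t_{k-1})<2$ for $t_k<t\le t_{k-1}$, and hence

$$0<h_k<\tau_{k-1}-\tau_k.\tag{4}$$

Assumption 1 gives the well-known bounds (see Lemma 1)

$$a(\tau)I\preceq\nabla^2V_\tau\preceq b(\tau)I,\qquad a(\tau)=\frac m{1+m\tau},\quad b(\tau)=\frac L{1+L\tau}.\tag{5}$$

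Here $a$ is the strong convexity constant used by Gao and Zhu, and $b$ is the sharp form of their smoothness constant $\min\{1/\tau,L\}$.

Call a family $(U_\tau)_{0\le\tau\le\bar\tau}$ *admissible* if $\tau\mapsto U_\tau\in C^2(\mathbb R^n)$ is continuous and $a(\tau)I\preceq\nabla^2U_\tau\preceq b(\tau)I$. No equation links different times. Let $\Psi$ and $\hat\Psi$ be the maps obtained from (2) and (3) by putting $U_\tau$ in place of $V_\tau$.

### 3.2 Main Result

**Theorem 1 (Universality).** *For every $n\ge1$ there is a smooth density $p_\star$ on $\mathbb R\times\mathbb R^n$ that satisfies Assumption 1 and has the following property. Take $p_0=p_\star$. For all $f,g,T$ and every admissible family, there are $w_j\in\mathbb R$, $\rho_j>0$ and $q>0$ such that, as $j\to\infty$,*

$$\frac1{\rho_j}\Pi\Phi(w_j,\rho_ju)\to\Psi(u),\qquad \nabla\Phi(w_j,\rho_ju)\to\begin{pmatrix}q&0\\0&\nabla\Psi(u)\end{pmatrix},\tag{6}$$

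*locally uniformly in $u\in\mathbb R^n$. Under Assumption 2, the same statement holds for $\hat\Phi$ and $\hat\Psi$.*

Thus every dimension-free bound on the Jacobian of the sampler that holds at all seeds is inherited by arbitrary admissible flows.

Now take distinct starting points $x,x'$. Let $\theta\in[0,\pi]$ be the angle between $\Phi(x)-\Phi(x')$ and $x-x'$, and set

$$\ell=\log\frac{\|\Phi(x)-\Phi(x')\|}{\|x-x'\|},\qquad \ell_0=-\frac14\log\big[(1+m\bar\tau)(1+L\bar\tau)\big],\qquad \Theta=\frac14\log\frac{1+L\bar\tau}{1+m\bar\tau}.$$

**Theorem 2 (Exact range of synchronous coupling).** *Under Assumption 1,*

$$(\ell-\ell_0)^2+\theta^2\le\Theta^2.\tag{7}$$

*For every $d\ge3$ there is a data distribution satisfying Assumption 1 whose pairs $(\ell,\theta)$ are dense in the subset of $\mathbb R\times[0,\pi]$ defined by (7). Both statements also hold for $S$, with $\ell_0=-\frac14\log(mL)$ and $\Theta=\frac14\log\kappa$.*

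The largest stretch allowed by (7) is $e^{\ell_0+\Theta}=(1+m\bar\tau)^{-1/2}$. This is the contraction factor $e^{-\int_0^T\mu}$ of Gao and Zhu.

The starting points in Theorem 1 lie far in the tails. The next result shows that arbitrary behavior cannot prevail across most seeds and directions.

**Theorem 3 (A restriction on average).** *Under Assumption 1, for all $d,m,L$,*

$$\frac12\,\mathbb E\|\nabla S(Z)\|_*\le\mathbb E\operatorname{tr}\nabla S(Z)\le\operatorname{tr}\big(\operatorname{Cov}(p_0)^{1/2}\big).\tag{8}$$

Let $s_i$ be the singular values of $\nabla S$, and let $\vartheta_i$ be the angle through which it turns the $i$-th right singular vector. The first inequality says

$$\mathbb E\sum_is_i\cos\vartheta_i\ge\frac12\,\mathbb E\sum_is_i.$$

General admissible flows obey no such bound: the planar linear flow (17) below can have negative trace everywhere. The two inequalities in (8) also bound the average stretch by the covariance alone, with no dependence on $m$.

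**Remark 1.** The density $p_\star$ also satisfies the assumption of Gao and Zhu that the score is Lipschitz in time, with a constant growing linearly in space (Appendix C.4). That assumption therefore excludes none of our examples.

### 3.3 Examples

Table 1 collects the sharp statements that follow from Theorems 1 and 2.

| Quantity or property | Exact value or condition |
|---|---|
| Supremum of the turning angle of $\Phi$ | $\min\{\pi,\Theta\}$ |
| Supremum of the turning angle of $\hat\Phi$ | $\min\{\pi,\sum_k\theta_k\}$, see (9) |
| $S$ is always monotone | $\kappa\le e^{2\pi}\approx535$ |
| $(Z,S(Z))$ is always straight | $\kappa\le e^{4\pi}\approx2.9\times10^5$ |

*Table 1: Worst-case behavior over all data satisfying Assumption 1, in any fixed dimension $d\ge3$.*

**Example 1.** A map is monotone if $\langle S(z)-S(z'),z-z'\rangle\ge0$ for all $z,z'$. Optimal transport maps for the quadratic cost have this property.

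**Corollary 1.** *Let $d\ge3$. The map $S$ is monotone for every $p_0$ satisfying Assumption 1 if and only if $\kappa\le e^{2\pi}$.*

*If $\kappa>e^{2\pi}$, there is $\delta=\delta(\kappa)>0$ with the following property. For every $d\ge3$ there is such a $p_0$ for which, with probability at least $1-e^{-\delta d}$, the matrix $\nabla S(Z)+\nabla S(Z)^\top$ has at least $\delta d$ negative eigenvalues.*

So in high dimension monotonicity can fail at typical seeds. Our proof gives no useful numerical value for $\delta$.

**Example 2.** The coupling $(Z,S(Z))$ is *straight* if, for almost every $\lambda\in(0,1)$, the seed $Z$ is almost surely a function of $(1-\lambda)Z+\lambda S(Z)$. This is the condition under which a second round of rectified flow simply follows the segments from $Z$ to $S(Z)$ (Liu et al., 2023).

**Corollary 2.** *Let $d\ge3$. The coupling $(Z,S(Z))$ is straight for every $p_0$ satisfying Assumption 1 if and only if $\kappa\le e^{4\pi}$.*

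**Example 3.** For the exponential integrator, define

$$\theta_k=\arcsin\frac{h_k\big(b(\tau_{k-1})-a(\tau_{k-1})\big)}{2-h_k\big(b(\tau_{k-1})+a(\tau_{k-1})\big)}.\tag{9}$$

**Corollary 3.** *Let $d\ge3$ and let Assumption 2 hold. The supremum of the angle between $\hat\Phi(x)-\hat\Phi(x')$ and $x-x'$, over $x\ne x'$ and data satisfying Assumption 1, equals $\min\{\pi,\sum_{k=1}^K\theta_k\}$.*

For variance exploding schedules ($f\equiv0$) we have $h_k\le\tau_{k-1}/2$, so $\theta_k<\arcsin\frac13\approx19.5^\circ$. Four steps therefore always give a monotone sampler. Five need not: for $g(t)=e^{ct}$, every $\theta_k$ approaches $\arcsin\frac13$ if we take $c\eta$ large, and then $m$ small and $L$ large.

**Example 4.** If the condition number is unrestricted, so is the shape of the sampler on a slice.

**Corollary 4.** *Let $\varphi$ be a smooth orientation-preserving diffeomorphism of $\mathbb R^n$, and let $\epsilon>0$. There are $m,L,\bar\tau$, a density on $\mathbb R^{n+1}$ satisfying Assumption 1, and numbers $w\in\mathbb R$ and $\rho,\rho'>0$, such that $u\mapsto\rho^{-1}\Pi\Phi(w,\rho'u)$ is within $\epsilon$ of $\varphi$ in $C^1$ on the unit ball.*

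## 4 Outline of the Proof of Theorem 1

Multiplying the data by $c$ replaces $(m,L,\tau,h_k)$ by $(m/c^2,L/c^2,c^2\tau,c^2h_k)$. We may therefore assume in all proofs that $m<1<L$.

The extra coordinate will serve as a clock. Far in the tail, its posterior mean moves by many posterior standard deviations as the noise decreases. The score therefore consults different parts of $V$ at different times, and we can prescribe those parts independently.

Let $\mathcal W$ be the set of continuous maps $(0,\infty)\ni s\mapsto W_s\in C^2(\mathbb R^n)$ with $mI\preceq\nabla^2W_s\preceq LI$. Give it the topology of locally uniform convergence in $s$. Define the Moreau envelope by

$$\mathcal M_\tau W_s(u)=\min_v\Big\{W_s(v)+\frac{\|u-v\|^2}{2\tau}\Big\},\qquad \mathcal M_0W_s=W_s.$$

**Proposition 1.** *There is a smooth potential $V$ on $\mathbb R\times\mathbb R^n$ that satisfies Assumption 1, has bounded third derivatives, and obeys*

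$$\|\nabla V(x)-x\|\le\tfrac m2\|x\|,\tag{10}$$

*with the following property. For every $W\in\mathcal W$ there are $R_j,\rho_j\to\infty$ with $\rho_j/R_j\to0$ such that, at $x=(R_jr,\rho_ju)$ and with $s=r/(1+\tau)$,*

$$\nabla V_\tau(x)=\big(R_js,\ \rho_j\nabla\mathcal M_\tau W_s(u)\big)+o(\rho_j),\tag{11}$$

$$\nabla^2V_\tau(x)\to\operatorname{diag}\Big(\frac1{1+\tau},\ \nabla^2\mathcal M_\tau W_s(u)\Big).\tag{12}$$

*Both hold uniformly for $(\tau,r,u)$ in compact subsets of $[0,\infty)\times(0,\infty)\times\mathbb R^n$.*

Two observations finish the argument. First, the clock reading $s$ is strictly monotone along the ODE, and by (4) also along the integrator. Second, the bounds (5) are exactly the condition for $U_\tau$ to be the Moreau envelope of a function with Hessian between $mI$ and $LI$. We store that function at the clock reading that corresponds to $\tau$.

## 5 Conclusion

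In the worst case over seeds, the two curvature bounds describe the probability flow ODE of strongly log-concave data completely, up to rescaling and one extra dimension. Sharper dimension-free Jacobian estimates under Assumption 1 must use information about the seed, as Theorem 3 does.

Two questions remain open. Our upper bounds hold for $d=2$, but turning a plane in our construction requires a third coordinate, and we do not know the planar thresholds. We also do not know whether the constant $1/2$ in (8) is optimal.

---

# Appendix

Appendix A introduces the posterior and states three lemmas. Appendix B proves the main results, Appendix C proves the lemmas and Remark 1, and Appendix D derives the corollaries. Throughout, $m<1<L$.

## A Key Quantities

Given $(\tau,x)$, let $Y$ have density proportional to $e^{-G}$, where

$$G(y)=V(y)+\frac{\|y-x\|^2}{2\tau}.$$

For $\tau=0$, set $Y=x$. For a positive definite matrix $B$, let $F_\tau(B)=(B^{-1}+\tau I)^{-1}$.

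**Lemma 1.** *Under Assumption 1, for $\tau>0$ we have $\nabla V_\tau(x)=\mathbb E\nabla V(Y)=(x-\mathbb EY)/\tau$ and*

$$\mathbb E\,F_\tau\big(\nabla^2V(Y)\big)\preceq\nabla^2V_\tau(x)\preceq F_\tau\big(\mathbb E\nabla^2V(Y)\big).\tag{13}$$

*In particular, (5) holds. Moreover, for every $\xi\in\mathbb R^d$,*

$$\big(\mathbb E\|Y-\xi\|^2\big)^{1/2}\le\frac{\|\nabla G(\xi)\|}{m+1/\tau}+\sqrt{\frac dm}.\tag{14}$$

**Lemma 2.** *Under Assumption 1, for each $z$ there is a unique solution $X_\tau(z)$ of (2) on $[0,\infty)$ with $X_\tau(z)/\sqrt\tau\to z$. Each $X_\tau$ is a bi-Lipschitz $C^1$ diffeomorphism, $X_\tau(Z)$ has density $e^{-V_\tau}$, and $X_0=S$. As $\tau\to\infty$, uniformly in $z$,*

$$\nabla X_\tau(z)=\sqrt\tau\,\big(I+O(1/\tau)\big).\tag{15}$$

*If (10) holds, then $\|S(z)-z\|\le(\sqrt e-1)(\|z\|+\sqrt d)$.*

**Lemma 3.** *The space $\mathcal W$ has a countable dense subset whose elements have the form $\frac12\|u\|^2+\phi(s,u)$, where $\phi\in C_c^\infty((0,\infty)\times\mathbb R^n)$ and $mI\prec I+\nabla_u^2\phi\prec LI$.*

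## B Proofs of the Main Results

### B.1 Proof of Proposition 1

**Construction.** List the set in Lemma 3 as $W^j=\frac12\|u\|^2+\phi_j$, $j\ge1$, with each element repeated infinitely often. Choose $\Lambda_j\ge j+1$ so that $\phi_j$ is supported in $\{1/\Lambda_j<s<\Lambda_j\}$. Let $N_j\ge1$ bound the operator norms of the first three derivatives of $\phi_j$, and put $\rho_j=jN_j$. Up to a normalizing constant, define

$$V(w,\bar x)=\frac{w^2+\|\bar x\|^2}2+\sum_j\rho_j^2\,\phi_j\Big(\frac w{R_j},\frac{\bar x}{\rho_j}\Big).$$

Write $\varepsilon_j=\rho_j/R_j$. Choose the $R_j$ successively, so large that:

1. the intervals $I_j=[R_j/\Lambda_j,R_j\Lambda_j]$ are disjoint and tend to infinity;
2. $\varepsilon_jN_j\Lambda_j\le m/(2j)$;
3. all eigenvalues of $\nabla_u^2W^j$ lie in $[m+2\varepsilon_jN_j,\ L-2\varepsilon_jN_j]$.

The last condition can be met because the inequalities in Lemma 3 are strict and $\phi_j$ has compact support. The interval in it contains $1$.

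On the slab $\{w\in I_j\}$ only the $j$-th summand is present. At a point $x=(R_js,\rho_jv)$ of this slab,

$$\begin{aligned}
\nabla V(x)&=\big(R_js+\rho_j\varepsilon_j\partial_s\phi_j(s,v),\ \rho_j\nabla W^j_s(v)\big),\\
\big\|\nabla^2V(x)&-\operatorname{diag}\big(1,\nabla^2W_s^j(v)\big)\big\|\le2\varepsilon_jN_j.
\end{aligned}\tag{16}$$

Outside the slabs, $\nabla^2V=I$. Hence Assumption 1 holds. On the $j$-th slab,

$$\|\nabla V(x)-x\|\le\rho_jN_j\le\varepsilon_jN_j\Lambda_j\|x\|,$$

which gives (10). The third derivative there has norm at most $N_j/\rho_j\le1$.

**Asymptotics.** Given $W\in\mathcal W$, pass to a subsequence along which $W^j\to W$. All estimates below are uniform for $(\tau,r,u)$ in a fixed compact set.

Let $s=r/(1+\tau)$, and let $v$ solve $v+\tau\nabla W_s(v)=u$. Then $(s,v)$ ranges over a compact subset of $(0,\infty)\times\mathbb R^n$, and

$$\nabla\mathcal M_\tau W_s(u)=\nabla W_s(v),\qquad\nabla^2\mathcal M_\tau W_s(u)=F_\tau\big(\nabla^2W_s(v)\big).$$

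Set $\xi=(R_js,\rho_jv)$ and $\Gamma=(R_js,\rho_j\nabla W_s(v))$, so that $x=\xi+\tau\Gamma$. For large $j$, the point $\xi$ lies in the $j$-th slab, and (16) gives $\nabla V(\xi)=\Gamma+o(\rho_j)$.

For $\tau>0$ we have $\nabla G(\xi)=\nabla V(\xi)-\Gamma$. Since $\rho_j\to\infty$, inequality (14) yields

$$\big(\mathbb E\|Y-\xi\|^2\big)^{1/2}=o(\rho_j).$$

This is trivial for $\tau=0$. As $\nabla V$ is Lipschitz, $\nabla V_\tau(x)=\mathbb E\nabla V(Y)=\Gamma+o(\rho_j)$, which is (11).

The same estimate shows that $(Y_1/R_j,\Pi Y/\rho_j)\to(s,v)$ in probability. By (16) and $W^j\to W$, the bounded matrices $\nabla^2V(Y)$ converge in probability to $B=\operatorname{diag}(1,\nabla^2W_s(v))$. Both sides of (13) therefore converge to $F_\tau(B)$. This is (12). ∎

### B.2 Proof of Theorem 1

Let $p_\star=e^{-V}$ with $V$ from Proposition 1. Given an admissible family, define

$$\widetilde W_\tau=\Big(U_\tau^*-\frac\tau2\|\cdot\|^2\Big)^*,$$

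where $*$ is the Legendre transform. The Hessian of $U_\tau^*$ lies between $(1/L+\tau)I$ and $(1/m+\tau)I$. Hence $mI\preceq\nabla^2\widetilde W_\tau\preceq LI$. The identity $(\mathcal M_\tau W)^*=W^*+\frac\tau2\|\cdot\|^2$ gives $\mathcal M_\tau\widetilde W_\tau=U_\tau$. The Legendre transform is continuous in $C^2$ under uniform two-sided Hessian bounds, so $\tau\mapsto\widetilde W_\tau$ is continuous.

**The ODE.** Define $W\in\mathcal W$ by $W_s=\widetilde W_\tau$ at $s=(1+\tau)^{-1/2}$, for $0\le\tau\le\bar\tau$, and extend it to be constant in $s$ on either side. Apply Proposition 1.

In the variables $(r,u)=(w/R_j,\bar x/\rho_j)$, the vector field of (2) converges locally uniformly, by (11), to that of

$$\dot r=\frac r{2(1+\tau)},\qquad\dot u=\frac12\nabla\mathcal M_\tau W_{r/(1+\tau)}(u).$$

Start at $w_j=R_j\sqrt{1+\bar\tau}$. The first limiting equation has solution $r_\tau=\sqrt{1+\tau}$. The second then becomes $\dot u=\frac12\nabla U_\tau(u)$.

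The first equation is linear and does not involve $u$. The second is Lipschitz in $u$ and continuous in $r$. Apply Grönwall's inequality first to $r$ and then to $u$, up to the exit time from a compact neighborhood of the limiting trajectories. For large $j$ no exit occurs, and the rescaled trajectories converge uniformly on $[0,\bar\tau]$, locally uniformly in the initial value of $u$. This is the first limit in (6).

By (12), the Hessians along the original trajectories converge uniformly to $\operatorname{diag}\big((1+\tau)^{-1},\nabla^2U_\tau(u_\tau)\big)$. The variational equation gives the second limit, with $q=(1+\bar\tau)^{-1/2}$.

**The integrator.** Put

$$r_0=1,\qquad r_k=r_{k-1}\Big(1-\frac{h_k}{1+\tau_{k-1}}\Big),\qquad s_k=\frac{r_k}{1+\tau_k}.$$

By (4),

$$\frac{s_k}{s_{k-1}}=\frac{1+\tau_{k-1}-h_k}{1+\tau_k}>1.$$

So we may define $W_{s_k}=\widetilde W_{\tau_k}$, interpolate linearly in $s$, and extend constantly. This gives an element of $\mathcal W$. Start at $w_j=R_j$. By (11) and induction on $k$, the rescaled iterates converge to $(r_k,u_k)$, where

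$$u_k=u_{k-1}-h_k\nabla U_{\tau_{k-1}}(u_{k-1}).$$

The chain rule and (12) give convergence of the Jacobians, with $q=r_K$. ∎

### B.3 Proof of Theorem 2

**Upper bound.** The difference $e_\tau$ of two solutions of (2) satisfies $\dot e=\frac12He$. Here $H$ is an average of Hessians, so $aI\preceq H\preceq bI$. Let $\nu=e/\|e\|$. Splitting $\dot e/\|e\|$ into its components along and orthogonal to $\nu$ gives

$$\Big(\frac{\mathrm d}{\mathrm d\tau}\log\|e\|-\frac{a+b}4\Big)^2+\|\dot\nu\|^2=\frac14\Big\|\Big(H-\frac{a+b}2I\Big)\nu\Big\|^2\le\Big(\frac{b-a}4\Big)^2.$$

Over $[0,\bar\tau]$, the expression in the first bracket integrates to $\ell_0-\ell$, the speed $\|\dot\nu\|$ integrates to at least $\theta$, and $(b-a)/4$ integrates to $\Theta$. The triangle inequality in $\mathbb R^2$ gives (7). Letting $\bar\tau\to\infty$ gives the bound for $S$.

**Sharpness.** Take $n=2$ and $p_0=p_\star$. For $d>3$, take its product with a standard Gaussian. Let $Q_\beta$ denote planar rotation through the angle $\beta$, and let $\gamma(\tau)=\frac14\int_\tau^{\bar\tau}(b-a)$. For $\sigma^2+\omega^2\le1$, define

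$$H_\tau=\frac{a+b}2I-\frac{b-a}2\,Q_{\omega\gamma}\begin{pmatrix}\sigma&\omega\\\omega&-\sigma\end{pmatrix}Q_{-\omega\gamma}.$$

The middle matrix has norm at most one, so $U_\tau(u)=\frac12\langle u,H_\tau u\rangle$ is admissible. Substituting $u=\exp\big(-\frac14\int_\tau^{\bar\tau}(a+b)\big)Q_{\omega\gamma}v$ into $\dot u=\frac12H_\tau u$ gives

$$\frac{\mathrm dv}{\mathrm d\gamma}=\begin{pmatrix}\sigma&2\omega\\0&-\sigma\end{pmatrix}v.$$

Thus $\Psi$ is the linear map

$$B_{\sigma,\omega}=e^{\ell_0}\,Q_{\omega\Theta}\exp\left[\Theta\begin{pmatrix}\sigma&2\omega\\0&-\sigma\end{pmatrix}\right].\tag{17}$$

It stretches the first basis vector by $e^{\ell_0+\sigma\Theta}$ and turns it through $\omega\Theta$. By Theorem 1, $\operatorname{diag}(q,B_{\sigma,\omega})$ is a limit of Jacobians of $\Phi$. Taking pairs of nearby starting points proves the density statement.

For $S$, note that $S=\Phi\circ X_{\bar\tau}$, that $X_{\bar\tau}$ is onto, and that $\|\nabla\Phi\|\le(1+m\bar\tau)^{-1/2}$. By (15),

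$$\nabla S(z)=\sqrt{\bar\tau}\,\nabla\Phi\big(X_{\bar\tau}(z)\big)+O(1/\bar\tau)$$

uniformly in $z$. Letting $\bar\tau\to\infty$, we conclude that for $d=3$,

$$\operatorname{diag}(1,B_{\sigma,\omega})\in\overline{\{\nabla S(z):z\in\mathbb R^3\}},\tag{18}$$

where now $\ell_0=-\frac14\log(mL)$ and $\Theta=\frac14\log\kappa$ in (17). On any additional Gaussian coordinates, $S$ is the identity. ∎

### B.4 Proof of Theorem 3

Let $J_\tau=\nabla X_\tau(Z)$. Then $\dot J=\frac12HJ$ with $0\preceq H\preceq I/\tau$. Hence $J^\top J$ is nondecreasing in $\tau$, while $J^\top J/\tau$ is nonincreasing and tends to $I$ by (15). If $s_i$ are the ordered singular values of $J_0=\nabla S(Z)$, the ordered singular values of $J_\tau$ therefore satisfy

$$s_i(J_\tau)\ge\max\{s_i,\sqrt\tau\}.\tag{19}$$

Put $c(\tau)=\mathbb E\langle Z,X_\tau(Z)\rangle$. Gaussian integration by parts gives $c(\tau)=\mathbb E\operatorname{tr}J_\tau$, so $c(\tau)-d\sqrt\tau\to0$ by (15). Integrating by parts against $e^{-V_\tau}$ instead gives

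$$c'(\tau)=\frac12\int\big\langle X_\tau^{-1}(x),\nabla V_\tau(x)\big\rangle e^{-V_\tau(x)}\,\mathrm dx=\frac12\,\mathbb E\operatorname{tr}J_\tau^{-1}.$$

Both integrations are justified because $X_\tau$ is bi-Lipschitz and both densities have Gaussian tails.

The trace of a matrix is at most the sum of its singular values. Using (19),

$$\begin{aligned}
c(0)&=\frac12\int_0^\infty\mathbb E\Big[\frac d{\sqrt\tau}-\operatorname{tr}J_\tau^{-1}\Big]\mathrm d\tau\\
&\ge\frac12\,\mathbb E\sum_i\int_0^{s_i^2}\Big(\frac1{\sqrt\tau}-\frac1{s_i}\Big)\mathrm d\tau=\frac12\,\mathbb E\sum_is_i.
\end{aligned}$$

This is the first inequality in (8). For the second, write $c(0)=\sum_i\operatorname{Cov}(Z_i,S_i(Z))$ in an eigenbasis of $\operatorname{Cov}(p_0)$, and apply the Cauchy–Schwarz inequality to each term. ∎

## C Additional Technical Proofs

### C.1 Proof of Lemma 1

Differentiating either factor of the convolution gives the two formulas for $\nabla V_\tau$. Differentiating again gives

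$$\nabla^2V_\tau(x)=\frac I\tau-\frac{\operatorname{Cov}(Y)}{\tau^2}.$$

For a density proportional to $e^{-G}$, with $G\in C^2$ strongly convex and $\nabla^2G$ bounded, the Cramér–Rao inequality and the inequality of Brascamp and Lieb (1976) state that

$$\big(\mathbb E\nabla^2G(Y)\big)^{-1}\preceq\operatorname{Cov}(Y)\preceq\mathbb E\big[(\nabla^2G(Y))^{-1}\big].$$

Since $\nabla^2G=\nabla^2V+I/\tau$ and $F_\tau(B)=I/\tau-(B+I/\tau)^{-1}/\tau^2$, we obtain (13).

Let $D^2=\mathbb E\|Y-\xi\|^2$. Integration by parts and strong convexity give

$$d=\mathbb E\langle\nabla G(Y),Y-\xi\rangle\ge(m+1/\tau)D^2-\|\nabla G(\xi)\|D.$$

Solving this quadratic inequality yields (14). ∎

### C.2 Proof of Lemma 2

Put $\zeta_\tau=x_\tau/\sqrt{1+\tau}$. By Lemma 1,

$$\dot\zeta=\frac{(1+\tau)\nabla V_\tau(x)-x}{2(1+\tau)^{3/2}}=\frac{\mathbb E[\nabla V(Y)-Y]}{2(1+\tau)^{3/2}}.\tag{20}$$

The Jacobian of this field in $\zeta$ is $\frac12\big(\nabla^2V_\tau-I/(1+\tau)\big)$, which is uniformly $O((1+\tau)^{-2})$ by (5). Its value at $\zeta=0$ is $O((1+\tau)^{-3/2})$, by (14) with $\xi=0$.

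Both bounds are integrable. So the flow of (20) extends to $\tau=\infty$ as a flow of bi-Lipschitz $C^1$ diffeomorphisms. Its Jacobian from $\infty$ to $\tau$ is $I+O(1/\tau)$. This gives $X_\tau$, estimate (15), and $\Phi(\sqrt{\bar\tau}z)\to X_0(z)$.

By the continuity equation, (2) carries $p_0$ to $p_0*\mathcal N(0,\tau I)$. Thus $\zeta_\infty$ is standard Gaussian when $x_0\sim p_0$, which identifies the law of $X_\tau(Z)$.

Under (10) we have $\nabla V(0)=0$. Then (14) and $m<1$ give

$$\mathbb E\|Y\|\le\frac{\|x\|}{1+m\tau}+\sqrt{\frac dm}\le\frac{\|\zeta\|+\sqrt d}m.$$

Hence $\|\dot\zeta\|\le\frac14(1+\tau)^{-3/2}(\|\zeta\|+\sqrt d)$. The coefficient integrates to $1/2$, and Grönwall's inequality gives the last claim. ∎

### C.3 Proof of Lemma 3

The space $\mathcal W$ is separable and metrizable, so it suffices to show that functions of the stated form are dense.

Given $W\in\mathcal W$, let

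$$\phi=(1-\delta)\chi(s)\big(W_s(u)-\tfrac12\|u\|^2\big),$$

where $\delta>0$ is small and $\chi:(0,\infty)\to[0,1]$ is a smooth, compactly supported cutoff equal to one on a large interval. Since $m<1<L$, the eigenvalues of $I+\nabla_u^2\phi$ lie in a compact subinterval of $(m,L)$ containing $1$. For $\|u\|\ge1$ we have $|\phi|\le C\|u\|^2$ and $\|\nabla_u\phi\|\le C\|u\|$.

Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Put $\beta_N(u)=\beta(N^{-1}\log\|u\|)$, with $\beta_N(0)=1$. Its gradient is $O(N^{-1}\|u\|^{-1})$ and its Hessian is $O(N^{-1}\|u\|^{-2})$. Therefore

$$\nabla_u^2(\beta_N\phi)=\beta_N\nabla_u^2\phi+O(1/N)$$

uniformly. For large $N$ the strict Hessian bounds persist, and $\beta_N\phi$ is compactly supported and equals $\phi$ for $\|u\|\le e^N$. Mollifying in $(s,u)$ preserves the bounds and completes the approximation. ∎

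### C.4 Proof of Remark 1

For a unit vector $v$, three differentiations of $V_\tau(x)=-\log\mathbb E\,e^{-V(x+\sqrt\tau Z)}$ give

$$\partial_v^3V_\tau(x)=\mathbb E\,\partial_v^3V(Y)-3\operatorname{Cov}\big(\partial_v^2V(Y),\partial_vV(Y)\big)+\mathbb E\big(\partial_vV(Y)-\mathbb E\,\partial_vV(Y)\big)^3.$$

For $p_\star$, the second and third derivatives of $V$ are bounded. The function $\partial_vV$ is Lipschitz and $Y$ is $m$-strongly log-concave, so the central moments of $\partial_vV(Y)$ are bounded. Hence $\nabla^3V_\tau$ is bounded uniformly in $(\tau,x)$.

The heat equation gives $\partial_\tau\nabla V_\tau=\frac12\nabla\Delta V_\tau-\nabla^2V_\tau\nabla V_\tau$, which is therefore $O(1+\|x\|)$. Since $\alpha$ and $\tau$ are $C^1$ and $\alpha>0$, the same bound holds for $\partial_t\nabla\log p_t$ on $[0,T]$. ∎

## D Derivation of Results in Section 3.3

### D.1 Proof of Corollary 1

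If $\kappa\le e^{2\pi}$, Theorem 2 gives $\theta\le\pi/2$, which is monotonicity.

If $\kappa>e^{2\pi}$, take $\sigma=0$ and choose $\omega\le1$ with $\omega\Theta\in(\pi/2,\pi)$. By (18), the open set of $z\in\mathbb R^3$ at which $\nabla S+\nabla S^\top$ has a negative eigenvalue is nonempty. In particular $S$ is not monotone. Let $\delta_0>0$ be the Gaussian measure of this set.

In dimension $d$, take the product of $N=\lfloor d/3\rfloor\ge d/5$ copies of $p_\star$, with standard Gaussians in the remaining coordinates. The map $S$ acts separately on each factor. The number of negative eigenvalues is thus at least a $\mathrm{Binomial}(N,\delta_0)$ variable. By the Chernoff bound, it is at least $N\delta_0/2$ with probability at least $1-e^{-N\delta_0/8}$. Take $\delta=\delta_0/40$. ∎

### D.2 Proof of Corollary 2

Let $S_\lambda(z)=(1-\lambda)z+\lambda S(z)$. If $S_\lambda(z)=S_\lambda(z')$ with $z\ne z'$, then $\theta=\pi$ and $e^\ell=(1-\lambda)/\lambda$. When $\kappa\le e^{4\pi}$, inequality (7) allows this for at most one value of $\lambda$. So the coupling is straight.

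Now let $\kappa>e^{4\pi}$, so that $\Theta>\pi$. It suffices to treat $d=3$ and $p_0=p_\star$. In (18), take $\omega=\pi/\Theta$ and $\sigma=\sqrt{1-\omega^2}>0$. Since $Q_\pi=-I$, the limiting matrix has the three distinct eigenvalues

$$1,\qquad -e^{\ell_0+\sigma\Theta},\qquad -e^{\ell_0-\sigma\Theta}.$$

Simple real eigenvalues persist under small real perturbations. Hence there is a point $z_0$ such that $\det\nabla S_\lambda(z_0)<0$ for all $\lambda$ in some open subinterval of $(0,1)$.

Fix such a $\lambda$. By Lemma 2,

$$\|S_\lambda(z)-z\|\le(\sqrt e-1)(\|z\|+\sqrt d),$$

and $\sqrt e-1<1$. So $S_\lambda$ is proper and has degree one. By Sard's theorem, it has a regular value with a preimage near $z_0$, where the Jacobian determinant is negative. The signs of the determinants at all preimages sum to one, so there is another preimage.

Consequently, two disjoint open sets are mapped diffeomorphically onto the same open set. Since $Z$ has a positive density, it is not almost surely a function of $S_\lambda(Z)$. ∎

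### D.3 Proof of Corollary 3

Write $h=h_k$ and evaluate $a,b$ at $\tau_{k-1}$. One step sends a difference $e$ to

$$\Big(1-h\frac{a+b}2\Big)e+h\frac{b-a}2\,E_ke,$$

where $E_k$ is symmetric and $\|E_k\|\le1$. This vector lies in the ball with center $\big(1-h\frac{a+b}2\big)e$ and radius $h\frac{b-a}2\|e\|$. By (4), $hb<1$, so the ball does not contain the origin. It is seen from the origin under the half-angle $\theta_k$. Summing over the steps gives the upper bound.

In the plane, $E_ke$ can be any vector of length at most $\|e\|$. So we can choose the $E_k$ successively to turn $e$ counterclockwise through any prescribed angles in $[0,\theta_k]$, and in particular through a total of $\min\{\pi,\sum_k\theta_k\}$.

Interpolate the matrices piecewise linearly, with $E(\tau_{k-1})=E_k$ and $E(0)=E_K$. The quadratic potentials with Hessians $\frac{a+b}2I-\frac{b-a}2E(\tau)$ form an admissible family. The discrete part of Theorem 1 gives the lower bound for $d=3$, and Gaussian factors extend it to $d>3$. ∎

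### D.4 Proof of Corollary 4

**Step 1: approximation by gradient flows.** The map $\varphi$ is smoothly isotopic to the identity: translate so that $\varphi(0)=0$, deform it to $\nabla\varphi(0)$ through $\varphi(\lambda u)/\lambda$, and use connectedness of the matrices with positive determinant. So $\varphi$ is the time-one flow of a smooth time-dependent field $v$.

Choose smooth, compactly supported, time-dependent functions $\psi_i$ with $\partial_i\psi_i=v_i$ near the trajectories issued from the unit ball. Let $A_i$ be the diagonal matrix with $i$-th entry $\sqrt2$ and all other diagonal entries one. Near those trajectories,

$$v=\sum_i\big(A_i^2\nabla\psi_i-\nabla\psi_i\big).$$

With time frozen, the flow of $A_i^2\nabla\psi_i$ is the conjugate by $A_i$ of the gradient flow of $\psi_i\circ A_i$. The maps $A_i^{\pm1}$ are themselves gradient flows of quadratic functions.

Apply the Lie–Trotter product formula to the flow and its variational equation. It shows that, on the unit ball, $\varphi$ is a $C^1$ limit of finite compositions of gradient flows of smooth potentials with bounded Hessians. Fix such a composition $\tilde\varphi$ within $\epsilon/2$ of $\varphi$.

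**Step 2: making the family admissible.** Run these flows in succession, slowly, and with speed vanishing at the junctions. Then $\tilde\varphi$ is the flow of $\mathrm dy/\mathrm d\lambda=\nabla P_\lambda(y)$ from some $\lambda=\bar\lambda$ down to $0$, where $\lambda\mapsto P_\lambda\in C^2(\mathbb R^n)$ is continuous and $\|\nabla^2P_\lambda\|\le1/8$. Put $\bar\tau=e^{\bar\lambda}-1$ and

$$U_\tau(u)=\frac{\|u\|^2}{4(1+\tau)}+\frac2{\sqrt{1+\tau}}\,P_{\log(1+\tau)}\big((1+\tau)^{-1/4}u\big).$$

The eigenvalues of $(1+\tau)\nabla^2U_\tau$ lie in $[\frac14,\frac34]$. So this family is admissible with $m=1/(4(1+\bar\tau))$ and $L=2$. The substitution $u=(1+\tau)^{1/4}y$ shows that

$$\Psi\big((1+\bar\tau)^{1/4}y\big)=\tilde\varphi(y).$$

Apply Theorem 1, and take $w=w_j$, $\rho=\rho_j$ and $\rho'=(1+\bar\tau)^{1/4}\rho_j$ with $j$ large. ∎
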